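# On Bayes Procedures for Several Samples

Claude

*Autonomous unpublished manuscript*

## Summary

Independent samples are drawn from $k$ populations whose distributions depend on a common parameter. All sample sizes tend to infinity, at unrelated rates. We ask whether one prior on the parameter space, chosen without knowledge of the rates, can be consistent at every parameter value.

For $k=2$ the answer is yes in every compact identifiable model which is continuous in total variation. For $k=3$ it is no, even for coin tossing. There is a compact set of triples of success probabilities on which the maximum likelihood estimator is uniformly consistent in quadratic mean, while every prior on the set is inconsistent at some of its points along some nonrandom sequence of sample sizes. With four coins the same happens in an infinitely differentiable model whose parameter ranges over a cube.

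For coins with success probabilities in $[1/4,3/4]$ the dividing line is an iterated logarithm. A consistent prior always exists if the smallest sample size is of larger order than $\log\log$ of the largest. For three coins, no lower bound of smaller order is sufficient.

## 1. Introduction

When a Bayes procedure is inconsistent, one usually blames the prior. This paper asks whether a better prior is always available.

DOOB [4] showed that, under mild conditions, a prior is consistent outside a set to which it gives probability zero. FREEDMAN [7] showed that for identically distributed observations with finitely many values, it is consistent throughout its support. SCHWARTZ [16] obtained consistency at a given point from tests and from positive prior mass on Kullback–Leibler neighborhoods. She was guided by the expectation that Bayes estimators should require essentially less than maximum likelihood estimators do. Her examples 2 and 3 have consistent maximum likelihood estimators and inconsistent Bayes estimators, but in both she names another prior which removes the defect. The later examples in [2], [3] and [11] also concern particular priors. See [1] and [10] for further analysis.

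Negative results covering all priors are scarcer. ROBINS and RITOV [13] give an infinite dimensional model in which estimators that ignore the sampling design are not uniformly consistent; see also [12]. RYABKO [14] gives a prediction problem in which all Bayes predictors are suboptimal, the data not being assumed to come from the model. To my knowledge there has been no such result for pointwise consistency in a smooth, correctly specified, finite dimensional model.

We obtain one by considering several samples of unrelated sizes. Section 3 shows that for two samples every compact, identifiable model which is continuous in total variation has a prior that is consistent almost surely and uniformly. For any number of samples, such a model has a consistent prior if the sampling rule is known beforehand.

After two examples in section 4, section 5 proves the main result. For three coins there is a compact model in which **no prior is consistent everywhere** for all sequences of sample sizes tending to infinity. For four coins there is such a model with success probabilities
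$$x_1,\quad x_2,\quad x_3,\quad \tfrac12+h(x),\qquad x\in[\tfrac14,\tfrac34]^3,\quad h\in C^\infty .$$
In these models a Bayesian can be consistent everywhere only by letting the prior depend on the design. Section 6 gives the iterated logarithm condition which removes the difficulty.

Several ingredients are borrowed. Section 3 is a variant of WALD's method of least favorable distributions [18], carried out with FAN's inequality [6]. The configuration in section 5 descends from Bohr's staircase of rectangles, which underlies the failure of strong differentiation (see SAKS [15]; compare the divergent two-parameter martingale of DUBINS and PITMAN [5]). It is combined with van der Corput's device of reversing digits and with the Margulis–Gabber–Galil expander graphs [8], [9]. The prior in section 6 is an analogue, for boxes and with a logarithmic loss, of the doubling measures of VOL'BERG and KONYAGIN [17].

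## 2. Basic assumptions and definitions

Let $\Theta$ be a metric space with bounded distance $d$. Under $P_\theta$ the variables $X_{ij}$, $1\le i\le k$, $j\ge1$, are independent, and $X_{ij}$ has distribution $P_{\theta,i}$. For each $i$ these distributions have jointly measurable densities with respect to a $\sigma$-finite measure.

For $n=(n_1,\dots,n_k)$ let $p^n_\theta$ be the density of the observations $X_{ij}$, $j\le n_i$. Write $n_{\min}$, $n_{\max}$ and $n_{\rm sec}$ for the smallest, the largest and the second largest coordinate of $n$. Thus $n_{\rm sec}=n_{\min}$ when $k=2$.

A prior is a Borel probability measure $\lambda$ on $\Theta$. Its posterior $Q_n(d\theta)$ is proportional to $p_\theta^n\,\lambda(d\theta)$. Put
$$r_n(\theta)=E_\theta\int d(\theta',\theta)^2\,Q_n(d\theta').$$

**Definition 1.** *Let $\mathscr N$ be a set of vectors on which $n_{\min}$ is unbounded. The prior is consistent at $\theta$ along $\mathscr N$ if $r_n(\theta)\to0$ as $n_{\min}\to\infty$, $n\in\mathscr N$. If $\mathscr N$ is not mentioned, it consists of all vectors.*

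A prior consistent at $\theta$ charges every neighborhood of $\theta$. If consistency fails, it fails along a nonrandom sequence which increases in every coordinate, hence along an increasing sequence of $\sigma$-fields as in [16].

**Definition 2.** *A sampling rule takes observations one at a time, the next population being a measurable function of the observations already taken. The vector of sample sizes after $t$ steps is $n(t)$.*

The rule contributes no factor depending on $\theta$ to the likelihood, so the posterior after $t$ steps is $Q_{n(t)}$.

In section 3 we assume the following.

A 1. *$\Theta$ is compact and $d\le1$.*

A 2. *Each map $\theta\mapsto P_{\theta,i}$ is continuous in total variation.*

A 3. *If $\theta\ne\theta'$, then $P_{\theta,i}\ne P_{\theta',i}$ for some $i$.*

The later sections concern *coin models*. Here $J=[1/4,3/4]$, $\Theta\subset J^k$, the distance is Euclidean, and $X_{ij}$ is a Bernoulli variable with mean $\theta_i$. Let $\hat p_i$ be the observed frequencies and $\beta_n$ the Bayes estimator, that is, the mean of $Q_n$. The likelihood is proportional to $\exp\{-\sum_i n_i\,\mathrm{KL}(\hat p_i,\theta_i)\}$, where the Bernoulli divergence satisfies
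$$2(\hat p-p)^2\le \mathrm{KL}(\hat p,p)\le\frac{(\hat p-p)^2}{p(1-p)}\le6(\hat p-p)^2,\qquad p\in J. \tag{1}$$

Suppose $\Theta$ is compact and $\hat\theta_n$ is a maximum likelihood estimator. Both $2n_{\min}|\hat p-\hat\theta_n|^2$ and $2n_{\min}|\hat p-\theta|^2$ are at most $\sum_i n_i\mathrm{KL}(\hat p_i,\theta_i)$, whose expectation is at most $k$. Hence
$$\sup_{\theta\in\Theta}E_\theta|\hat\theta_n-\theta|^2\le 2k/n_{\min}. \tag{2}$$

## 3. Existence of consistent Bayes procedures

Assume A 1, A 2 and A 3 throughout this section. Put $V_\varepsilon(\theta)=\{\theta':d(\theta',\theta)\le\varepsilon\}$.

**Theorem 3.1:** *Let $k\ge2$. There is a prior such that for every $\varepsilon>0$ there are $b,C>0$ with*
$$\sup_\theta E_\theta\sup\big\{Q_n(V_\varepsilon(\theta)^c):\ n_{\min}\ge q,\ \ n_{\rm sec}\le e^{b\,n_{\min}}\big\}\le Ce^{-bq},\qquad q\ge1 .$$
*For $k=2$ the restriction on $n_{\rm sec}$ may be omitted. In that case the posterior concentrates at every $\theta$, almost surely and uniformly, whenever both sample sizes tend to infinity, even if they depend on the data.*

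**Theorem 3.2:** *Let $k$ be arbitrary and let countably many sampling rules be given. There is a prior such that, for each of these rules, every $\theta$ and every $\varepsilon>0$, we have $Q_{n(t)}(V_\varepsilon(\theta)^c)\to0$ almost surely $(P_\theta)$ on the event $n_{\min}(t)\to\infty$.*

Both follow from two lemmas. The first is standard.

**Lemma 3.1:** *For each integer $l\ge1$ there are $C_l,c_l>0$ and estimators $T_{lm}$, based on the first $m$ observations of each sample, such that for all $\theta$*
$$P_\theta\{d(T_{lm},\theta)>1/l\}\le\alpha_{lm}:=C_le^{-c_lm}.$$

*Proof:* The pairs with $d(\theta,\theta')\ge1/l$ form a compact set. By A 2 and A 3 there are therefore $a>0$ and a finite vector $\Phi(\theta)$ of probabilities $P_{\theta,i}(A)$ such that $|\Phi(\theta)-\Phi(\theta')|_\infty>3a$ for all these pairs. Take a finite subset of $\Theta$ whose image is an $a$-net of $\Phi(\Theta)$. Let $T_{lm}$ be a point of this subset whose image is nearest to the vector $\hat\Phi$ of observed frequencies. If $|\hat\Phi-\Phi(\theta)|_\infty\le a$, then $|\Phi(T_{lm})-\Phi(\theta)|_\infty\le3a$. Hoeffding's inequality completes the proof. ∎

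Let sampling rules be indexed by $j=1,2,\dots$. Put $\psi_l(\theta',\theta)=(d(\theta',\theta)-2/l)^+$ and
$$R_{jlm}(\theta,\lambda)=E_\theta\sup_{t:\ n_{\min}(t)\ge m}\Big(\int\psi_l(\theta',\theta)\,Q_{n(t)}(d\theta')\Big)^2,$$
where $n(t)$ follows rule $j$ and an empty supremum is zero.

**Lemma 3.2:** *If $w_j>0$ and $\sum w_j\le1$, there is a prior $\lambda$ such that for all $\theta,j,l,m$*
$$R_{jlm}(\theta,\lambda)\le18\cdot2^l\,m(m+1)\,\alpha_{lm}/w_j .$$

*Proof:* Fix a prior $\lambda_0$ with full support. For any prior $\nu$ put $\lambda_\nu=(\lambda_0+\nu)/2$. By A 2, an event depending on finitely many observations which is null for $\lambda_0$-almost every $\theta$ is null for every $\theta$. So the posteriors of $\lambda_\nu$ are defined almost surely under every $P_\theta$.

First let the parameter $\vartheta$ be random with distribution $\lambda_\nu$. Put $B=\{d(T_{lm},\vartheta)>1/l\}$, and let $\mathfrak F_t$ be generated by the first $t$ steps of rule $j$. When $n_{\min}(t)\ge m$ the estimator $T_{lm}$ has been observed, and the triangle inequality gives
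$$\int\psi_l(\theta',\vartheta)\,Q_{n(t)}(d\theta')\le 1_B+P(B\mid\mathfrak F_t).$$
By Doob's maximal inequality, the supremum of the right side has $L^2$ norm at most $3\sqrt{\alpha_{lm}}$. Since $\nu\le2\lambda_\nu$,
$$\int R_{jlm}(\theta,\lambda_\nu)\,\nu(d\theta)\le18\,\alpha_{lm}. \tag{3}$$

Next, $R_{jlm}(\theta,\lambda_\nu)$ is lower semicontinuous in $\nu$ for the weak topology. Indeed $p^n_{\theta'}$ and $\psi_l(\theta',\theta)p^n_{\theta'}$ are continuous functions of $\theta'$ with values in $L^1$. As $\Theta$ is compact, their $\lambda_\nu$-integrals are $L^1$-continuous in $\nu$. The quotient of these integrals is then continuous in $P_\theta$-probability. Thus $R_{jlm}$ is continuous when $t$ is restricted to a finite range, and $R_{jlm}$ itself is an increasing limit of such functions.

Define
$$f(\nu',\nu)=\min\Big\{19,\ \sum_{j,l,m}\frac{w_j}{2^l\,m(m+1)\,\alpha_{lm}}\int R_{jlm}(\theta,\lambda_\nu)\,\nu'(d\theta)\Big\}.$$
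This function is concave in $\nu'$, and it is lower semicontinuous in $\nu$ by Fatou's lemma. FAN's inequality [6] states that for a real function with these two properties on a compact convex subset of a Hausdorff topological vector space,
$$\min_\nu\sup_{\nu'}f(\nu',\nu)\le\sup_\nu f(\nu,\nu).$$
The priors form such a set, and the right side is at most 18 by (3). Take a minimizing $\nu$ and let $\nu'$ run through the point masses. ∎

*Proof of theorems 3.1 and 3.2:* Choose $l$ with $3/l\le\varepsilon$, so that $Q_n(V_\varepsilon(\theta)^c)\le l\int\psi_l\,dQ_n$. Theorem 3.2 follows from lemma 3.2 by letting $m\to\infty$, because the supremum in $R_{jlm}$ decreases with $m$.

For theorem 3.1 use the following rules. Choose an index $i$ and positive sizes $n_a$, $a\ne i$. Take these observations, and then sample population $i$ forever. Give this rule the weight $k^{-1}\prod_{a\ne i}[n_a(n_a+1)]^{-1}$. Let $m$ and $M$ be the least and the greatest of the $n_a$. Lemma 3.2 gives, with $C$ depending only on $k$, $l$ and $C_l$,
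$$E_\theta\sup_{n_i\ge m}Q_n(V_\varepsilon(\theta)^c)^2\le CM^{2k}e^{-c_lm}.$$
Every vector $n$ with positive coordinates is covered by a rule with $m=n_{\min}$ and $M=n_{\rm sec}$.

Put $b=c_l/(6k)$. For given $m$ there are at most $ke^{kbm}$ rules with $M\le e^{bm}$, and their bounds add up to at most $kCe^{-c_lm/2}$. Sum over $m\ge q$ and take the square root. When $k=2$ we have $M=m$, so the sum can be taken without the restriction. ∎

## 4. Examples

From now on we consider coin models. The first lemma shows that the posterior always concentrates somewhere, so that it does not matter whether we examine $Q_n$ or $\beta_n$.

**Lemma 4.1:** *Uniformly in the prior and in $\theta$,*
$$r_n(\theta)=E_\theta|\beta_n-\theta|^2+O\big(n_{\min}^{-1/2}\big).$$

*Proof:* Fix all samples except the $i$-th. Let $m_S$ and $\sigma^2_S$ be the posterior mean and variance of the $i$-th coordinate when that sample has $S$ successes. Passing from $S$ to $S+1$ reweights the posterior by $o(p)=p/(1-p)$. We use this also to define $m_{n_i+1}$. On $J$ we have $o'\ge1$ and $o\le3$, so
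$$m_{S+1}-m_S=\frac{\mathrm{Cov}_S(p,o(p))}{E_S\,o(p)}\ge\frac{\sigma_S^2}{3}.$$
Hence $\sum_S\sigma_S^2\le3/2$. Each value of $S$ has probability $O(n_i^{-1/2})$, so the expected posterior variance is $O(n_i^{-1/2})$. ∎

The choice of quadratic loss is also immaterial. Suppose $\Theta$ is compact and the loss is a continuous nonnegative function on $\Theta\times\Theta$ vanishing exactly on the diagonal. By uniform continuity, any Bayes action is close to $\beta_n$ when the posterior variance is small. Such a procedure is therefore consistent in probability exactly when $\beta_n$ is.

**Lemma 4.2:** *Let $\theta\in J^k$ and suppose $\lambda\{\theta':\theta'_i=\theta_i\}>0$. Let $Q_n'$ be the posterior of $\lambda$ conditioned on this set. If $n_i\to\infty$ with the other sizes fixed, then $Q_n-Q'_n\to0$ in total variation, almost surely $(P_\theta)$.*

*Proof:* The likelihood ratio of the $i$-th sample relative to $\theta_i$ equals 1 on the given set. Its $\lambda$-integral over the complement is the density, on the first $n_i$ tosses, of a finite measure on infinite sequences. By the strong law this measure is singular to the true one, so the density tends to zero almost surely. The other samples contribute a factor between two positive constants. ∎

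**Example 1.** Let $\Theta$ consist of the point $(1/2,1/4)$ and the segment $J\times\{3/4\}$. Put half the prior mass on the point and spread the rest uniformly on the segment. With equal sample sizes this prior is consistent everywhere, by [7] or [16].

Now let $\theta=(1/2,3/4)$. By (1), the posterior odds of the segment against the point are $O(3^{n_2}/\sqrt{n_1})$ in probability. Along $n_1=10^{n_2}$ the posterior therefore converges to the wrong point. Theorem 3.1 guarantees that another prior repairs this.

**Example 2.** Compactness cannot be dropped from theorem 3.1. Let $\Theta$ consist of the points $(p,1/4)$ with $p\in J$ rational and the points $(p,3/4)$ with $p\in J$ irrational. Suppose $\lambda$ is consistent everywhere. The function $r_n$ is defined and continuous on all of $J^2$, so the sets
$$\{p\in J:\ r_n(p,3/4)\le1/8\text{ whenever }n_{\min}\ge q\}$$
are closed. They cover the irrationals of $J$, so by Baire's theorem one of them contains an interval.

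Consistency at the rational points forces an atom $(p_0,1/4)$ with $p_0$ in that interval. By lemma 4.2, $r_n(p_0,3/4)\to1/4$ when $n_2=q$ and $n_1\to\infty$. This is a contradiction.

Example 2 disappears when $\Theta$ is replaced by its closure. With a third coin, compactness is no longer a protection.

## 5. Models in which no prior is consistent

**Theorem 5.1:** *Let $g(m)=o(\log\log m)$ and $\mathscr N_g=\{n:n_{\min}\ge g(n_{\max})\}$. There is a compact set $\Theta\subset J^3$ such that every prior on $\Theta$ is inconsistent along $\mathscr N_g$ at uncountably many points of $\Theta$.*

**Theorem 5.2:** *There is an infinitely differentiable $h:\mathbb R^3\to[0,1/4]$ such that every prior on*
$$\Theta'=\{(x_1,x_2,x_3,\tfrac12+h(x)):x\in J^3\}$$
*is inconsistent at uncountably many points of $\Theta'$.*

By lemma 4.1, at each of these points the Bayes estimator fails to converge in probability along some nonrandom sequence with $n_{\min}\to\infty$. The sequence depends on the prior and on the point. The maximum likelihood estimator satisfies (2).

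The plan of the proof is as follows. When two coins are tossed far more often than the third, the posterior is confined to a thin tube, and the third coin can offset only a limited imbalance of prior mass within it. Consistency thus forces different parts of a tube to have comparable masses. We use a configuration of a center and $D$ leaves. Deleting the center in one place forces each leaf to be about as heavy as the center. Deleting the leaves in another place forces the center to be about as heavy as all the leaves together. These demands conflict when $D$ is large.

Since consistency is not assumed uniform, the comparisons are available only outside an unknown set of small measure. An expander graph connects the two places in a way that no small set can interrupt.

**The graphs.** A *letter* is a pair of bits. Identify the words of $r$ letters with $V_r=(\mathbb Z/2^r\mathbb Z)^2$, least significant bits first. Let $\gamma_0$ be the identity, and let $\gamma_1,\dots,\gamma_4$ send $(a,b)$ to
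$$(a+2b,\,b),\qquad(a+2b+1,\,b),\qquad(a,\,b+2a),\qquad(a,\,b+2a+1).$$
These permutations commute with truncation of words, so they also act on infinite sequences of letters.

Join each $v\in V_r$ to $\gamma_j^{\pm1}v$, $1\le j\le4$. The resulting 8-regular multigraph has second eigenvalue at most $5\sqrt2$ ([8]; [9, theorem 8.2]). Consequently every set $S$ containing at most half the vertices has at least $\frac12(8-5\sqrt2)|S|\ge\frac49|S|$ edges leaving it.

For $U\subset V_r$, let $\operatorname{core}U$ be the component of the subgraph induced on $U$ which contains more than half of $V_r$. If there is no such component, the core is empty.

**Lemma 5.1:** $|V_r\setminus\operatorname{core}U|\le19\,|V_r\setminus U|$.

*Proof:* Every other component $S$ sends at least $\frac49|S|$ edges to $V_r\setminus U$. There are at most $8|V_r\setminus U|$ such edges. These components therefore have at most $18|V_r\setminus U|$ vertices in all. ∎

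**The construction.** Let $\Omega$ be the space of infinite sequences of letters, with the uniform product measure $\rho$. Integers $1000\le\ell_1<\ell_2<\cdots$ will be chosen below. Put
$$N_s=4^s,\qquad d_s=60N_s\ell_s,\qquad D_s=4^{d_s}.$$

Divide $\omega\in\Omega$ into stages $s=1,2,\dots$. Stage $s$ consists of one letter $u_s$, followed by one block of $1+d_s$ letters for each $e\in V_s$, in a fixed order. Let $R_s$ be the number of letters in the first $s$ stages, and put $K_s=4^{R_s}$. Note that $K_s\ge4^{\ell_s}$ and $K_s\ge N_s$.

If the first bit of block $e$ is zero, put $z_{se}=0$ (the center). Otherwise let $z_{se}\in\{1,\dots,D_s\}$ be the number coded by the last $d_s$ letters of the block (a leaf). Write
$$v_s=(u_1,\dots,u_s)\in V_s,\qquad z^s=(z_{s'e})_{s'\le s},\qquad H(z^s)=\bigoplus_{e\in V_s:\ z_{se}\ne0}e\ \in V_s,$$
where $\oplus$ is bitwise addition modulo 2. Under $\rho$, the word $v_s$ is uniform and independent of $z^s$. Hence the closed set
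$$\Omega_0=\{\omega:\ v_s\ne H(z^s)\text{ for all }s\ge7\}$$
satisfies
$$\rho(\Omega\setminus\Omega_0)\le\sum_{s\ge7}4^{-s}<\eta:=1/4000 .$$
Let $\tilde\gamma_j$ act on $\Omega$ by applying $\gamma_j$ to $(u_1,u_2,\dots)$ and leaving all blocks unchanged.

Define three sequences of bits $F(\omega),X(\omega),Y(\omega)$. Each is made of segments, the $s$-th of length $2+N_sD_s$.

- The $s$-th segment of $F$ lists the bits of stage $s$, followed by zeros.
- The $s$-th segment of $X$ lists the two bits of $u_s$, followed by the indicators $1\{z_{se}=\nu\}$, $e\in V_s$, $1\le\nu\le D_s$, in lexicographic order of $(e,\nu)$.
- The $s$-th segment of $Y$ lists two zeros, followed by the same indicators in reverse order.

Put $\varepsilon_1=10^{-3}$, and $\varepsilon_{t+1}=\varepsilon_t/K_s$ when position $t$ lies in segment $s$. For an integer *label* $c$ and a sequence $\xi$ of bits, called *digits*, write
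$$[c;\xi]=\frac{c}{100}+\sum_t\varepsilon_t\xi_t .$$
Two such numbers with the same label and the same first $t$ digits differ by at most $2\varepsilon_{t+1}$. Otherwise they differ by at least $\varepsilon_t/2$.

For $i\in\{0,1\}$ and $0\le j\le4$, with $\gamma_j^0$ and $\tilde\gamma_j^0$ meaning the identity, define
$$\begin{aligned}
A_{ij}(\omega)&=\big([30+i;F(\omega)],\ [50;0],\ [30+j;F(\gamma_j^i\omega)]\big),\\
B_{ij}(\omega)&=\big([40+i;X(\omega)],\ [50;Y(\omega)],\ [40+j;X(\tilde\gamma_j^i\omega)]\big),\\
L(\omega)&=\big([30;F(\omega)],\ [50;0],\ [40;X(\omega)]\big).
\end{aligned}$$
The domain of $B_{00}$ is restricted to $\Omega_0$, so that $B_{00}(U)$ always means $B_{00}(U\cap\Omega_0)$. The other maps are defined on all of $\Omega$.

The images of these 21 continuous maps are called *pieces*. Let $\Theta$ be the union of the pieces and the cube $[0.25,0.26]^3$. The cube is needed only for theorem 5.2. The set $\Theta$ is compact. Distinct pieces have distinct pairs of first and third labels, so each piece is at distance at least $\delta=1/200$ from the rest of $\Theta$.

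It remains to choose $\ell_s$. Let $M_s=\varepsilon_{t+1}^{-2}$, where $t$ is the last position of segment $s$. With $\ell_1,\dots,\ell_{s-1}$ fixed, we have $\log\log M_s\le c_s\ell_s$ for a constant $c_s$ not depending on $\ell_s$. Take $\ell_s$ so large that $g(m)\le c_s^{-1}\log\log m$ for all $m\ge\ell_s$. For integers $a\ge1$ we have $\log\log(aM_s)\le a\log\log M_s$, and therefore
$$n_{\min}=a\ell_s\ \text{ and }\ n_{\max}\le aM_s\quad\text{imply}\quad n\in\mathscr N_g . \tag{4}$$

**Consequences of consistency.** Suppose, contrary to theorem 5.1, that a prior $\lambda$ is consistent along $\mathscr N_g$ outside a countable set. The closed sets
$$G_q=\{\theta\in\Theta:\ r_n(\theta)\le\delta^2/4\text{ for all }n\in\mathscr N_g\text{ with }n_{\min}\ge q\}$$
increase with $q$ and cover all but countably many points. Each of the 21 maps has $\rho$-null fibers, since its first coordinate determines $(u_s)$. We can therefore fix $G=G_q$ so that
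$$\Omega^*=\{\omega\in\Omega_0:\text{ all 21 images of }\omega\text{ lie in }G\}$$
has $\rho(\Omega^*)\ge1-\eta$.

A *tube of order $s$* is obtained by choosing one or two coordinates $i$ and prescribing, for each of them, the label and the first $t_i$ digits, where $t_i$ lies in segment $s$. The tube consists of all points of the pieces which meet these prescriptions. Put
$$I(S)=-\log\lambda(S),\qquad\varphi_s(y)=\big(1+48\ell_s/K_s^2\big)\,y+4\ell_s .$$

**Lemma 5.2:** *Let $\ell_s\ge q$. If $T$ is a tube of order $s$, $P$ is a piece, and $T\cap P$ meets $G$, then $I(T\cap P)\le\varphi_s(I(T))$.*

*Proof:* Omit the subscript $s$. We may suppose that $y=I(T)$ is finite. Take $\theta\in T\cap P\cap G$ and put $a=\lceil16(y+1)/K^2\rceil$. Toss each prescribed coin $n_i=a\varepsilon_{t_i+1}^{-2}$ times, and each other coin $a\ell$ times. By (4) and the definition of $G$, we have $E_\theta Q_n(P)\ge3/4$.

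By Chebyshev's inequality, with probability at least $7/8$ all prescribed coins satisfy
$$|\hat p_i-\theta_i|\le2/\sqrt{n_i}\le2\varepsilon_{t_i+1}.$$
So there is an outcome for which these inequalities hold and $Q_n(P)\ge1/2$. Fix it.

For a prescribed coin use the likelihood factor $\exp\{-n_i\mathrm{KL}(\hat p_i,\theta_i')\}\le1$. If $\theta'_i$ meets the prescription, then $|\hat p_i-\theta_i'|\le4\varepsilon_{t_i+1}$, and by (1) the factor is at least $e^{-96a}$. If $\theta'$ lies in a piece and $\theta_i'$ violates the prescription, then $|\hat p_i-\theta_i'|\ge K\varepsilon_{t_i+1}/4$, and the factor is at most $e^{-aK^2/8}$. For each other coin use the probability of the observed sequence, which lies between $4^{-a\ell}$ and 1. Thus
$$\frac12\le Q_n(P)\le\frac{\lambda(T\cap P)+e^{-aK^2/8}}{e^{-192a}\,16^{-a\ell}\,\lambda(T)} .$$

As $\ell\ge1000$, we have $2e^{192a}16^{a\ell}\le e^{3a\ell}$. As $K^2\ge48\ell$, we have $aK^2/8\ge3a\ell+y+1$. Hence
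$$\lambda(T\cap P)\ge e^{-3a\ell-y}(1-e^{-1})\ge e^{-3a\ell-y-1}.$$
Substituting $a\le1+16(y+1)/K^2$ gives the result. ∎

Call two sets *linked* at order $s$ if they are the intersections of one tube of order $s$ with two pieces, and each of them meets $G$. For linked sets $S,S'$ and $\ell_s\ge q$, lemma 5.2 gives $I(S')\le\varphi_s(I(S))$, and the same with $S$ and $S'$ exchanged.

This comparison is efficient only for masses which are not extremely small. The pieces $A_{ij}$ serve to exclude such masses. Identify a word $w\in V_r$ with the set of sequences beginning with it, and let $U_r$ be the set of words of length $r$ which meet $\Omega^*$. By lemma 5.1, $\operatorname{core}U_r$ omits at most a fraction $19\eta$ of $V_r$.

**Lemma 5.3:** *Let $y_r=\max\{I(A_{00}(w)):w\in\operatorname{core}U_r\}$. Then $y_{R_s}=O(\ell_sK_s)$.*

*Proof:* Each $A_{00}(w)$ is uncountable and open in $\Theta$. It therefore contains a point of consistency and has positive mass. So every $y_r$ is finite.

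Let the $r$-th letter belong to a stage $s$ with $\ell_s\ge q$, $r\ge2$. If $w$ and $w'=\gamma_jw$ both lie in $U_r$, then consecutive sets in
$$A_{00}(w),\quad A_{10}(w),\quad A_{1j}(w),\quad A_{0j}(w'),\quad A_{00}(w') \tag{5}$$
are linked at order $s$. The four tubes prescribe the third, first, third and first coordinate respectively, through the digits of $F$ which describe the first $r$ letters.

Since $19\eta+4\cdot19\eta<1$, some word of $\operatorname{core}U_{r-1}$ has all four of its extensions in $\operatorname{core}U_r$. One of these extensions $w$ satisfies
$$I(A_{00}(w))\le y_{r-1}+\log4\le\varphi_s(y_{r-1}).$$
It is joined to every other word of $\operatorname{core}U_r$ by a path in $U_r$ of fewer than $4^r$ edges. By (5), $y_r$ is at most the result of applying $\varphi_s$ to $y_{r-1}$ a total of $4^{r+1}$ times.

Over the whole of stage $s$ this makes at most $6K_s$ applications. Hence, for large $s$,
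$$y_{R_s}\le e^{288\ell_s/K_s}\big(y_{R_{s-1}}+24\ell_sK_s\big).$$
The series $\sum\ell_s/K_s$ converges, and $\ell_sK_s$ grows at least geometrically. The lemma follows. ∎

Now fix a large $s$. Call a pair $(v,z)$ *good* if it is the value of $(v_s,z^s)$ at some $\omega\in\Omega^*$ whose first $R_s$ letters form a word of $\operatorname{core}U_{R_s}$. The pair $(v_s,z^s)$ is good with $\rho$-probability at least $1-20\eta$. Put
$$\Gamma(z)=\operatorname{core}\{v\in V_s:(v,z)\text{ is good}\}.$$
Applying lemma 5.1 for each $z$ gives
$$\rho\{v_s\notin\Gamma(z^s)\}\le380\eta. \tag{6}$$

A *window* of $z$ is a set $S$ obtained as follows. Strike an interval, possibly empty, from the list of indicators of stage $s$. Let $S$ consist of all values of $z^s$ which agree with $z$ in the earlier stages and in the remaining indicators. Write
$$\langle v,S\rangle=\{\omega:v_s=v,\ z^s\in S\},\qquad\mu(v,S)=\lambda\big(B_{00}\langle v,S\rangle\big).$$
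Since $X$ and $Y$ read the list from opposite ends, for a window $S$ the set $\langle v,S\rangle$ is specified by an initial part of $X$ and an initial part of $Y$, both ending in segment $s$. Also $\mu(v,S)$ is additive in $S$, because $X$ determines $z^s$.

**Lemma 5.4:** *For all large $s$, if $S$ is a window of $z$ and $v,v'\in\Gamma(z)$, then*
$$0<\mu(v,S)\le\Lambda\,\mu(v',S),\qquad\Lambda=e^{20N_s\ell_s}.$$

*Proof:* Let $\omega$ show that $(v,z)$ is good, and let $w$ be its initial word of length $R_s$. The sets $A_{00}(w)$ and $L(w)$ are linked through the first coordinate. Consider next the tube which prescribes, in the third coordinate, the label 40 and the first $s$ segments of $X(\omega)$. It contains $L(w)$. Its intersection with the piece $B_{00}$ is $B_{00}\langle v,\{z\}\rangle$, which meets $G$. Lemmas 5.2 and 5.3 therefore give
$$I(B_{00}\langle v,S\rangle)\le I(B_{00}\langle v,\{z\}\rangle)\le C\ell_sK_s, \tag{7}$$
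with $C$ independent of $s$, $v$ and $z$.

If $(v,z)$ and $(\gamma_jv,z)$ are both good, then consecutive sets in
$$B_{00}\langle v,S\rangle,\quad B_{10}\langle v,S\rangle,\quad B_{1j}\langle v,S\rangle,\quad B_{0j}\langle\gamma_jv,S\rangle,\quad B_{00}\langle\gamma_jv,S\rangle$$
are linked at order $s$. The tubes prescribe the second coordinate together with the third, first, third and first respectively. Here we use that $\tilde\gamma_j$ changes $v_s$ to $\gamma_jv_s$ and leaves $z^s$ and $Y$ unchanged.

Thus $B_{00}\langle v,S\rangle$ and $B_{00}\langle v',S\rangle$ are joined by fewer than $4N_s$ links. For $y\le K_s^2/48$ we have $\varphi_s(y)\le y+5\ell_s$. For large $s$ we also have $C\ell_sK_s+20N_s\ell_s\le K_s^2/48$. Starting from (7), each link therefore increases $I$ by at most $5\ell_s$. ∎

*Proof of theorem 5.1:* Take $s\ge7$ large enough for lemma 5.4. Choose $v$ and $e$ uniformly from $V_s$, $\nu$ uniformly from $\{1,\dots,D_s\}$, and $z$ with the distribution of $z^s$, all independently. Let $z_0$ and $z_\nu$ be obtained from $z$ by replacing the entry $z_{se}$ by $0$ and by $\nu$. Put
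$$h_0=H(z_0),\qquad h_1=H(z_\nu)=h_0\oplus e .$$
Neither depends on $\nu$.

Let $z'$ be $z_0$ or $z_\nu$ according to an independent fair coin. Then $z'$ has the distribution of $z^s$ and is independent of $(v,e)$. So both $(v,z')$ and $(H(z')\oplus e,\,z')$ have the distribution of $(v_s,z^s)$. By (6), the conditions
$$v,\,h_1\in\Gamma(z_0),\qquad v,\,h_0\in\Gamma(z_\nu) \tag{8}$$
hold together with probability at least $1-4\cdot380\eta>1/2$. Fix $v$, $e$ and $z$ so that (8) holds for at least $D_s/2$ values of $\nu$.

By the definition of $\Omega_0$,
$$\mu(h_0,\{z_0\})=0,\qquad\mu(h_1,\{z_\nu\})=0\quad(1\le\nu\le D_s).$$

Every singleton is a window of its element. The set $\{z_0,z_\nu\}$ is a window of $z_\nu$, obtained by striking the single indicator $(e,\nu)$. For each $\nu$ satisfying (8), lemma 5.4 gives
$$\mu(v,\{z_0\})\le\mu(v,\{z_0,z_\nu\})\le\Lambda\,\mu(h_0,\{z_0,z_\nu\})=\Lambda\,\mu(h_0,\{z_\nu\})\le\Lambda^2\mu(v,\{z_\nu\}).$$

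The set $S=\{z_0,z_1,\dots,z_{D_s}\}$ is a window of $z_0$, obtained by striking all indicators of block $e$. Hence
$$\sum_{\nu=1}^{D_s}\mu(v,\{z_\nu\})\le\mu(v,S)\le\Lambda\,\mu(h_1,S)=\Lambda\,\mu(h_1,\{z_0\})\le\Lambda^2\mu(v,\{z_0\}).$$

Since $\mu(v,\{z_0\})>0$, the two chains imply $D_s/2\le\Lambda^4=e^{80N_s\ell_s}$. But $D_s=4^{60N_s\ell_s}>e^{83N_s\ell_s}$. This contradiction proves the theorem. ∎

*Proof of theorem 5.2:* Take the set $\Theta$ constructed above, with $g=0$. Every closed subset of $\mathbb R^3$ is the zero set of an infinitely differentiable function with values in $[0,1/4]$. Let $h$ be such a function for $\Theta$.

Suppose a prior $\lambda'$ on $\Theta'$ is consistent outside a countable set. Since $\Theta$ contains a cube, $\lambda'$ gives positive mass to
$$\{\theta\in\Theta':\theta_4=\tfrac12\}=\Theta\times\{\tfrac12\}.$$
Let $\lambda$ be the conditional prior, regarded as a prior on $\Theta$. By lemma 4.2, for $x\in\Theta$ and fixed $n=(n_1,n_2,n_3)$, the quantity $r_{(n,n_4)}(x,\frac12)$ for $\lambda'$ converges to $r_n(x)$ for $\lambda$ as $n_4\to\infty$. So $\lambda$ is consistent at $x$ whenever $\lambda'$ is consistent at $(x,\frac12)$. This contradicts theorem 5.1. ∎

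## 6. Conditions on the sample sizes

We now show that the order $\log\log$ in theorem 5.1 cannot be raised. No compactness is needed.

**Theorem 6.1:** *Every nonempty $\Theta\subset J^k$ carries a discrete prior such that, for all $\theta\in\Theta$, $\varepsilon>0$ and $n$ with $n_{\min}\ge1$,*
$$Q_n\{x:|x-\theta|>\varepsilon\}\le C_k\,(1+\log n_{\max})^{2k}\exp\big(15Z_n-\tfrac12\varepsilon^2n_{\min}\big), \tag{9}$$
*where $Z_n=\sum_in_i(\hat p_i-\theta_i)^2$ and $C_k$ depends only on $k$. This prior is consistent, uniformly in $\theta$, along every nonrandom sequence with*
$$n_{\min}\to\infty,\qquad n_{\min}/\log\log n_{\max}\to\infty .$$
*For each $\theta$, with $P_\theta$-probability one, the posterior concentrates at $\theta$ along all such sequences simultaneously.*

*Proof:* For each vector $a$ of positive integers, divide the unit cube into dyadic boxes with sides $2^{-a_i}$. Let $S_a$ contain one point of $\Theta$ from each box which meets $\Theta$. Put
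$$\kappa_a(x,y)=\prod_i\big(1+2^{a_i}|x_i-y_i|\big)^{-2},\qquad w_a=\prod_ia_i^{-2}.$$
Then $\sum_{y\in S_a}\kappa_a(x,y)\le(1+2\sum_{j\ge1}j^{-2})^k\le5^k$ and $\sum_aw_a\le2^k$. The operator
$$M\nu=20^{-k}\sum_aw_a\sum_{y\in S_a}\Big(\int\kappa_a(x,y)\,\nu(dx)\Big)\delta_y$$
therefore multiplies total mass by at most $1/2$. Let $\lambda$ be the normalization of $\sum_{j\ge0}M^j\nu$, where $\nu$ is any point mass on $\Theta$. Since $\lambda\ge M\lambda$,
$$\lambda\{y\}\ge20^{-k}w_a\int\kappa_a(x,y)\,\lambda(dx),\qquad y\in S_a. \tag{10}$$

Given $n$ and $\theta$, choose $a$ with $2^{a_i-1}\le\sqrt{n_i}<2^{a_i}$, so that $a_i\le1+\log n_{\max}$. Let $y\in S_a$ lie in the box containing $\theta$. Write $\|x\|^2=\sum_in_ix_i^2$ and $f(x)=\exp\{-\sum_in_i\mathrm{KL}(\hat p_i,x_i)\}$. Then $\|y-\hat p\|^2\le2Z_n+2k$, and (1) gives
$$\int f\,d\lambda\ge\lambda\{y\}\,e^{-12Z_n-12k}. \tag{11}$$

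For every $x$,
$$2\|x-\hat p\|^2\ge\big(\tfrac12\|x-\theta\|^2-Z_n\big)+\big(\tfrac12\|x-y\|^2-2Z_n-2k\big).$$
Also $e^{-t^2/2}\le6(1+2t)^{-2}$ for $t\ge0$. Hence for $|x-\theta|>\varepsilon$, again by (1),
$$f(x)\le6^k\kappa_a(x,y)\exp\big(3Z_n+2k-\tfrac12\varepsilon^2n_{\min}\big).$$
Integrate this bound, apply (10) and divide by (11). The result is (9).

Uniform consistency follows because $E_\theta Z_n\le k/4$. The last assertion follows from the law of the iterated logarithm, by which $Z_n/\log\log(n_{\max}+16)$ is almost surely bounded over all $n$. ∎

Theorem 5.1 extends to every $k\ge3$ by adding coins known to be fair. For $k\ge3$, theorems 5.1 and 6.1 thus locate the order of $n_{\min}$ at which consistent priors come to exist for all compact coin models. They leave open the boundary case, in which $n_{\min}$ is only required to exceed a constant multiple of $\log\log n_{\max}$. Theorem 5.2 places no upper bound on $n_4$, and its function $h$ is not analytic. I do not know whether an analytic example exists.

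Finally, the negative results concern priors carried by the model. The uniform prior on all of $J^k$ treats the samples separately and is always consistent. In the models of section 5, it is the use of the true information $\theta\in\Theta$ which no single prior can reconcile with consistency under every design.
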